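# Optimal Data Replay under Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a learner that cannot hold its training set in memory should divide its reading among the samples. The task is to find a vector correlated with a hidden direction in $\mathbb R^d$, given $\alpha d$ samples from a smooth even single-index model, such as noisy phase retrieval or mixed linear regression. The learner has $S$ bits of memory. It may arrange the data according to the labels, and it may decide adaptively what to reread, using $d^{o(1)}$ seeks. We show that $(C^*+o(1))\,d\ln(d^2/S)$ reads are necessary and sufficient, where $C^*$ is the value of an explicit convex program. The optimal schedule discards the samples whose score is below a threshold and rereads the others periodically, at a rate that increases with the score. The lower bound holds against arbitrary computation, and a polynomial-time algorithm attains it. If the data cannot be rearranged, ordinary passes are optimal. The ratio between the two optimal costs can be arbitrarily large.

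## 1 Introduction

Training procedures rarely read each example just once. They make several epochs, prune the data, or return more often to examples that seem important. These choices matter because the data does not fit in working memory: a learner that could store everything would never reread a sample.

Single-index models are a standard setting in which to study such choices. For many even link functions, a spectral method finds the hidden direction from $O(d)$ samples, but it forms a $d\times d$ matrix. Online gradient descent stores one vector and reads order $d\log d$ samples. Power iteration over $O(d)$ stored samples also makes order $d\log d$ reads. Such results describe particular algorithms, and they leave open how much a better schedule, paired with a better update rule, could save. This paper answers the following question: *Among all learners with bounded memory, what is the smallest number of reads that recovers the direction, and how often should each sample be read?*

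### 1.1 Setup and Definitions

A *model* is a pair $(z,y)$ of real random variables. We assume that the conditional density $\nu_y$ of $z$ given $y$ is even, positive and $C^2$, and that for some constant $c_0$,
$$|(\ln\nu_y)''(z)|\le c_0(1+|y|+|z|)^{c_0},\qquad \Pr(|y|+|z|>t)\le c_0e^{-t^{1/c_0}}.$$
For a uniformly random unit vector $v\in\mathbb R^d$, a sample is $(x,y)$ with
$$x=zv+(I-vv^T)g,\qquad g\sim N(0,I_d)\text{ independent of }(z,y).$$
When $z\sim N(0,1)$, this is a Gaussian single-index model. Examples are $y=z^2+\text{noise}$ and $y=\pm z+\text{noise}$, with Gaussian noise and a random sign. Constant labels give the spiked covariance model and symmetric Gaussian mixtures. Define
$$\kappa(y)=\mathbf E[z^2\mid y]-1,\qquad s(y)=\kappa(y)^2,\qquad \alpha_c=1/\mathbf E s .$$
We call $s(y)$ the *score*. There are $n=\lfloor\alpha d\rfloor$ independent samples, where $\alpha>\alpha_c$ is fixed and $d\to\infty$.

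The samples lie on a tape. In the *unsorted* setting they appear in the order drawn. In the *sorted* setting the learner chooses their order as a function of the labels. A *learner* keeps $S$ bits between steps. Each step either *reads* the sample under the head and advances, or *seeks* to any position. The actions and state updates are arbitrary, and may depend on the time, on all the labels, and on a random seed. At the end, the learner outputs a unit vector $\hat v$ from its state.

This model includes multi-pass streaming, pruning and curricula based on labels, and adaptive selection among fixed batches of size $d^{1-o(1)}$. Our lower bound does not cover learners that seek before every read, or noiseless links. We leave both cases open.

### 1.2 Related Work

**Spectral and Gradient Methods.** For Gaussian single-index models, $\alpha_c$ is the threshold of the best spectral method [17, 19]. Online gradient descent has been analyzed at the scale $d\log d$ [4, 28], as has the phase transition of Oja's algorithm [7]. Kovačević et al. [14] show that full-batch gradient descent can use fewer samples than one-pass SGD. Our algorithm belongs to the family of block power methods [12, 18], and its analysis uses Gaussian conditioning [5].

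**Memory Lower Bounds.** Memory–sample tradeoffs are known for parity learning [22], linear regression [24] and planted sparse structures [9]. Dudeja and Hsu [8] bound the product of samples, passes and memory for tensor problems. At order two their bound is $d^2$, which gives no restriction when $n,S\ge d$. A recent preprint [29] shows, for a class of hidden-direction problems, that one pass over $O(d)$ samples requires polynomially more than $d$ bits. Simchowitz, El Alaoui and Recht [25] prove that correlation with a spike grows at most geometrically under matrix–vector queries. We know of no earlier bound that determines the cost of adaptive or label-dependent replay.

**Data Selection and Scheduling.** Importance sampling [20] and data pruning [13, 26] have been analyzed for specific estimators. Our optimal schedule maximizes a sum of terms $f(1-e^{-1/f})$. The same function appears in the work of Cho and Garcia-Molina [6] on keeping a database fresh.

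**Simulation Arguments.** Following one branch of a protocol while restoring the structure of its inputs is the method of lifting theorems [11, 23]. Girish et al. [10] regularize Gaussian protocols by revealing exceptional directions. We combine these ideas with optimal transport.

### 1.3 Summary of Approach and Results

An informal calculation predicts the answer. Suppose the learner's squared correlation with $v$ is $F/d$, and was $F'/d$ when a certain sample was last read. Rereading that sample adds about $s(y)(F-F')/d$ to $F$. Measure time by $\ln F$. A sample read $f$ times per unit of time, at equal intervals, then increases $\ln F$ at rate $s(y)\psi(f)/d$, where
$$\psi(f)=f(1-e^{-1/f}),\qquad\psi(0)=0.$$
These rates must sum to one. This suggests the cost
$$C^*=\min\big\{\alpha\,\mathbf Ef(y):\ f\ge0,\ \ \alpha\,\mathbf E[s(y)\psi(f(y))]\ge1\big\}.$$
Restricting $f$ to constants gives $C_0=\alpha\,\psi^{-1}(\alpha_c/\alpha)$.

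**Fact 1.** *There is $\tau>0$ such that the unique minimizer has $f(y)=0$ when $s(y)\le\tau$, and $s(y)\psi'(f(y))=\tau$ otherwise. The function $\chi(s)=\sup_{f\ge0}(s\psi(f)-\tau f)$ satisfies $\alpha\mathbf E\chi(s(y))=1-\tau C^*$.*

In both theorems, $\epsilon,\gamma>0$ are fixed. The constant $C$ denotes $C^*$ in the sorted setting and $C_0$ in the unsorted setting.

**Theorem 1 (Efficient Replay).** *Let $d\ln^5d\le S\le d^{2-\gamma}$. There is a polynomial-time learner with $S$ bits, $O(\ln d)$ seeks and at most $(C+\epsilon)\,d\ln(d^2/S)$ reads for which $\langle\hat v,v\rangle^2$ exceeds a positive constant with probability $1-o(1)$.*

**Theorem 2 (Main Theorem).** *Let $d\le S\le d^{2-\gamma}$. Every learner with $S$ bits, $d^{o(1)}$ seeks and at most $(C-\epsilon)\,d\ln(d^2/S)$ reads has $\langle\hat v,v\rangle\to0$ in probability.*

In the unsorted setting our algorithm simply makes passes, so adaptive scheduling gains nothing to first order. Sorting does help.

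**Corollary 1 (Value of Sorting).** *We have $C^*<C_0$ unless $s(y)$ is almost surely constant. As $\alpha\to\infty$, $C_0\to1/\mathbf Es$ and $C^*\to1/\operatorname{ess\,sup}s$.*

For mixed linear regression with noise variance $\sigma^2$, the score is $s(y)=(y^2-1-\sigma^2)^2/(1+\sigma^2)^4$. This is unbounded, so $C_0/C^*\to\infty$ as $\alpha\to\infty$.

The difficulty in Theorem 2 is that the memory is an arbitrary function of samples that will be read again. We cut the tape into pages. After each visit to a page, we condition on the learner's state and transport the page back to its original distribution. Proposition 1 shows that a message of $S$ bits costs only about $S/d$ in divergence from a simple reference distribution. The center of that reference distribution then obeys the informal calculation above.

### 1.4 Organization of Paper

Section 2 gives the algorithm and proves Theorem 1. Section 3 deduces Theorem 2 from Proposition 1, which is proved in Section 4. The supplementary material proves Fact 1, Corollary 1 and two lemmas about the distribution of a page.

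## 2 Replaying the Samples

Increase the optimal $f$ slightly, so that its constraint is strict. In the unsorted setting, do this with the optimal constant. Discard labels for which $|\kappa|$ is very small or very large, or $f$ vanishes. Split the remaining range of $\kappa$ into short intervals.

By dominated convergence, this gives finitely many label classes $c$, with probabilities $p_c>0$, means $\kappa_c=\mathbf E[\kappa\mid c]\ne0$ and frequencies $f_c>0$, such that for some $\alpha'<\alpha$,
$$\Gamma:=\alpha'\sum_cp_c\kappa_c^2\psi(f_c)>1 .$$
In the sorted setting, $\alpha\sum_cp_cf_c\le C^*+\epsilon/2$. In the unsorted setting, all $f_c$ equal one number $f$ with $\alpha f\le C_0+\epsilon/2$.

Split the first $\alpha'd$ samples into $L$ equal segments, where $L$ is a large constant, and hold out the rest. Split each segment into *blocks* by class. A block of class $c$ has $(\beta_c+o(1))d$ samples, where $\beta_c=\alpha'p_c/L$. Visit the blocks of class $c$ cyclically, at the positive multiples of $1/(Lf_c)$. Each block is then visited with period $1/f_c$.

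A visit $i$ to class $c$ at time $t_i$ has weight
$$e_i=\kappa_c^2\beta_c(1-e^{-1/f_c})e^{t_i}.$$
Extend the schedule to times $t\le0$, and let $e_0$ be the total weight of these fictitious visits. The *window* $I_i$ consists of the real visits with times in $[t_i-1/f_c,t_i)$, together with the index $0$ if $i$ is the first visit to its block. Different visits to one block have disjoint windows.

Put $E_i=\sum_{j\in I_i}e_j$. Comparing the sum with an integral gives $E_i\ge(1-O(1/L))\Gamma(1-e^{-1/f_c})e^{t_i}$. For large $L$, therefore, some constant $\Gamma'>1$ satisfies
$$\kappa_c^2\beta_cE_i\ge\Gamma'e_i\quad\text{for every visit }i.\tag{1}$$

> **Algorithm 1 (Periodic Replay).** Set $r=\lfloor S/(d\ln^4d)\rfloor$ and $\Lambda=\ln(d/r)+\ln\ln d$. All orthonormalizations use Gram–Schmidt.
>
> 1. Orthonormalize a Gaussian $d\times r$ matrix to obtain $Q_0$.
> 2. For each visit $i$ with $t_i\le\Lambda$, in order of time, let $X$ be the block, with samples as rows, and let $c$ be its class.
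>    - Set $W_i=\sum_{j\in I_i}\sqrt{e_j/E_i}\,Q_j$. Read the block to compute $XW_i$ and $X^TXW_i$.
>    - Orthonormalize $XW_i$ against the earlier matrices $H_j$ of this block, obtaining $H_i$. Compute $X^TH_i$ from $X^TXW_i$ and the stored matrices $X^TH_j$.
>    - Orthonormalize $\operatorname{sign}(\kappa_c)X^TH_i$ against all earlier $Q_j$, obtaining $Q_i$.
> 3. Project the held-out samples of one class $c$ onto the span of all the $Q_i$. Output the top eigenvector of $\operatorname{sign}(\kappa_c)$ times their second-moment matrix on that span.

In the sorted setting, each block is stored contiguously. In the unsorted setting, the blocks of a segment share their visit times and are read together, so the schedule is a sequence of passes. Either way, there are $O(\ln d)$ seeks and at most $(C+\epsilon/2+o(1))d\Lambda$ reads. Also $\Lambda=(1+o(1))\ln(d^2/S)$.

### 2.1 Proof of Theorem 1

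Condition on $v$, the labels and the latent variables $z$. For a block with $B$ rows, put $\xi=Xv$. With probability $1-o(1)$, every block has $|\xi|^2=(1+\kappa_c+o(1))B$. The algorithm creates $k=O(r\ln d)$ columns, and $k\ln d=o(d)$.

*One column.* Expose the columns one at a time, first querying $Xw$ and then $X^Th$. Here $w$ and $h$ are corresponding columns of $W_i$ and $H_i$. Let $\mathcal W$ and $\mathcal H$ be the spans of the earlier right and left queries to this block. Then $w\perp\mathcal W$ and $X\mathcal W\subseteq\mathcal H$. Each query is linear given the past. Hence the part of $X$ that maps $(\mathcal W+\mathbb Rv)^\perp$ to $\mathcal H^\perp$ is conditionally a standard Gaussian matrix.

Let $v'$ and $\xi'$ be the components of $v$ and $\xi$ orthogonal to $\mathcal W$ and $\mathcal H$, and put $\omega=\langle w,v\rangle$. The component of $Xw$ orthogonal to $\mathcal H$ is
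$$a\,h=\frac{\omega}{|v'|^2}\,\xi'+\sqrt{1-\omega^2/|v'|^2}\;\zeta ,$$
where $a$ is its norm and $\zeta$ is standard Gaussian on $\mathcal H^\perp$. Put $v''=v'-\omega w$. The component of $X^Th$ orthogonal to $\mathcal W+\mathbb Rw$ is
$$\big(\langle h,\xi'\rangle-\omega a\big)\frac{v''}{|v''|^2}+\zeta',$$
where $\zeta'$ is standard Gaussian on $(\mathcal W+\mathbb Rw+\mathbb Rv)^\perp$.

Let $\mathcal Q\supseteq\mathcal W+\mathbb Rw$ be the span of the columns of the $Q_j$ created so far, and write $\Pi$ for orthogonal projection. Then $\langle\zeta,\xi'\rangle=|\xi'|G$, and $\langle\zeta',\Pi_{\mathcal Q^\perp}v\rangle$ is $G'$ times a coefficient of size at most one. Here $G$ and $G'$ are standard Gaussians given the past, so all these variables are independent. With probability $1-o(1)$, throughout the run,
$$|\zeta|^2=(1+o(1))B,\qquad|\Pi_{\mathcal Q^\perp}\zeta'|^2=(1+o(1))d,\qquad G^2,G'^2\le10\ln d.$$

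*Growth.* Fix a small constant $\delta$, and suppose the final span satisfies $|\Pi_{\mathcal Q}v|^2\le\delta$. The values $\omega^2$ for one block then sum to at most $\delta$. Thus $a=(1+O(\sqrt\delta))\sqrt B$ and $|\langle h,\xi'\rangle|=O(\sqrt B|\omega|+|G|)$. Summing squares shows that $|\xi'|^2=(1+\kappa_c+O(\delta))B$ throughout. Consequently
$$\langle h,\xi'\rangle-\omega a=(\kappa_c+O(\sqrt\delta))\sqrt B\,\omega+O(|G|).$$
Fix a column index, and let $Y_i$ be $\sqrt d$ times the inner product of $v$ with that column of $Q_i$. We obtain
$$Y_i=(1+O(\sqrt\delta))\,|\kappa_c|\sqrt{\beta_c}\sum_{j\in I_i}\sqrt{e_j/E_i}\;Y_j+O(|G_i|+|G_i'|).\tag{2}$$
Likewise $Y_0=(1+O(\sqrt\delta))G_0$ for another independent standard Gaussian $G_0$.

Call the index *lucky* if $G_0\ge2b\sqrt{e_0}$ and $|G_i|+|G_i'|\le\sqrt{e_i}$ for all $i$, where $b$ is a large constant. For small $\delta$ and large $b$, (1) and (2) give $Y_i\ge b\sqrt{e_i}$ for a lucky index, by induction on $i$.

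The weights grow geometrically, so each index is lucky with probability bounded below, independently of the others. Since $r\to\infty$, there are $\Omega(r)$ lucky indices with probability $1-o(1)$. The last visit alone then contributes $\Omega(re^\Lambda/d)=\Omega(\ln d)$ to $|\Pi_{\mathcal Q}v|^2$, a contradiction. Hence $|\Pi_{\mathcal Q}v|^2>\delta$ with probability $1-o(1)$.

*Output.* Step 3 uses $\Omega(d)$ fresh samples in dimension $k=o(d)$. Their second-moment matrix is within $o(1)$ of $I+\kappa_c(\Pi_{\mathcal Q}v)(\Pi_{\mathcal Q}v)^T$ in operator norm. So $\langle\hat v,v\rangle^2\ge\delta/2$ with probability $1-o(1)$.

*Precision.* The algorithm stores $O(rd\ln d)$ numbers. End Step 2 early if a projected matrix to be orthonormalized has a singular value below $1$.

With probability $1-o(1)$, this does not happen up to and including the visit at which $|\Pi_{\mathcal Q}v|^2$ first exceeds $\delta$. Indeed, projecting off one more direction, $\xi$ or $v$, leaves a Gaussian matrix with $\Omega(d)$ rows, $o(d)$ columns and well-conditioned covariance. Its singular values are $\Omega(\sqrt d)$.

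Each of the $O(\ln d)$ visits therefore magnifies small errors by at most $d^{O(1)}$. So $O(\ln^2d)$ bits per number suffice, for a total of $O(rd\ln^3d)\le S$ bits. ∎

## 3 From Learners to Schedules

Suppose a learner with $T=O(d\ln d)$ reads and $J=d^{o(1)}$ seeks achieves $\langle\hat v,v\rangle^2\ge\delta$ with probability at least $\delta$, for a constant $\delta>0$ and infinitely many $d$. We call this event *success*. We will show that $T\ge(C-o(1))\,d\ln(d^2/S)$.

Set $B=\lfloor d/((J+1)\ln^Kd)\rfloor$ and $\beta=B/d=d^{-o(1)}$. The letter $P$ denotes a factor bounded by a fixed power of $\ln d$. That power may change from line to line, but does not depend on $K$. We choose the constant $K$ so large that every such factor is at most $\beta^{-1/100}$. We write $\varphi$ for the standard Gaussian density.

We use three standard inequalities. For a probability measure $\rho$, a measure $R$ of mass at most one, and an event $E$,
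$$\mathbf E_\rho\Psi\le\mathrm{KL}(\rho\|R)+\ln\!\int\! e^\Psi dR,\qquad \rho(E)\le\frac{\mathrm{KL}(\rho\|R)+1}{\ln(1/R(E))},\qquad \mathrm{KL}(\rho(\cdot|E)\|R)\le\frac{\mathrm{KL}(\rho\|R)+1}{\rho(E)}.\tag{3}$$

### 3.1 Pages

Cut the tape into *pages* of $B$ samples, padding the last page with standard Gaussians. A *visit* is a maximal run of consecutive reads within one page. There are at most $N=T/B+2(J+1)\le P/\beta$ visits. The learner's *configuration* consists of its state, head position and time, and takes at most $2^{2S}$ values.

**Lemma 1.** *With probability $1-o(1)$ over the labels, each $\nu_{y_i}$ can be replaced by an even density $\varphi e^{\ell_i}$ with $|\ell_i'|,|\ell_i''|\le P$ on $\mathbb R$. The total variation distance and the change in variance are at most $d^{-4}$.*

Make this replacement, and let $1+\kappa_i$ be the new variances. Let $X_j$ be page $j$, and let $\bar s_j$ be the average of $\kappa_i^2$ over it. Put $G_j=X_jX_j^T/d$ and $A_j=(dG_j)^{-1/2}X_j$, so that $A_j$ has orthonormal rows.

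With probability $1-o(1)$, every $X_j$ differs from a standard Gaussian matrix by a rank-one matrix of norm at most $P\sqrt B$, and $\|G_j-I\|\le P\sqrt\beta$. By rotation invariance, the labels and the $G_j$ are independent of $v$. Fix typical values for them, and a seed, for which success has probability at least $\delta/2$. Given $v$, the $A_j$ are now independent. Their densities with respect to Haar measure are proportional to $\exp U_j(\sqrt d\,A_jv)$, where
$$U_j(t)=\sum_{i\in\text{page }j}\ell_i\big((G_j^{1/2}t)_i\big).$$
From now on, multiply $v$ by an independent radius, so that it is a standard Gaussian conditioned on $d\le|v|^2\le d+1$. All densities are with respect to Lebesgue and Haar measure.

Haar measure satisfies a log-Sobolev inequality with constant $O(1/d)$ in the Frobenius metric [16]. With the theorems of Otto–Villani [21] and McCann [15], this gives the following.

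**Fact 2.** *A 1-Lipschitz function of a Haar matrix $A$ deviates from its mean by $x$ with probability at most $2e^{-\Omega(dx^2)}$. If $A$ has a law $\rho$ with finite divergence from Haar measure, there is an almost surely invertible map $A\mapsto A'$ such that $A'$ is Haar and $\mathbf E\|A-A'\|_F^2=O(\mathrm{KL}(\rho\|\mathrm{Haar})/d)$.*

Consider one page, drop its index, and put $D=\operatorname{diag}(\kappa_i)$. A random vector has *convex concentration* if every convex 1-Lipschitz function of it deviates from its mean by $x$ with probability at most $2e^{-x^2/P}$.

**Lemma 2.** *Let $|\lambda-1|\le\sqrt\beta$ and $h\in\mathbb R^B$. Let $t$ have density proportional to $\exp(-\lambda|t|^2/2+U(t)+\langle h,t\rangle)$. Then $(t,\nabla U(t))$ has convex concentration, uniformly in $h$. Moreover, the covariance of $t$ is*
$$\Sigma_h=I+D+E_1+E_2,$$
*where $\|E_1\|\le P\beta^{1/4}$, and $E_2$ is diagonal with $\|E_2\|\le P$ and $\|E_2\|_F\le P|h|$.*

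By the intermediate value theorem, we can fix $\lambda$ for this page so that $(d-B)/\lambda+\operatorname{tr}\Sigma_0=d$. Then
$$1/\lambda-1=-\operatorname{tr}D/d+O(P\beta^{5/4}).\tag{4}$$
Let $M(h)=\mathbf Et$. It has derivative $\Sigma_h$, and $M(0)=0$ by symmetry. Let $\mu_{A,h}$ be the density of the centered vector
$$u=A^T(t-M(h))+\lambda^{-1/2}(I-A^TA)g,\qquad g\sim N(0,I_d)\text{ independent of }t.$$
This family is closed under exponential tilting. The normalized version of $\mu_{A,h}(v-m_0)e^{\langle c,v\rangle}$ is
$$\theta_A^c(v)=\mu_{A,h+Ac}\big(v-m(c,A)\big),\quad m(c,A)=m_0+\frac{(I-A^TA)c}{\lambda}+A^T\big(M(h+Ac)-M(h)\big).\tag{5}$$

Adamczak's Hanson–Wright inequality [1] applies to any centered vector $Z$ with convex concentration. In its moment generating form, it gives
$$\ln\mathbf E\exp\big(Z^THZ-\mathbf EZ^THZ\big)\le P\|H\|_F^2\qquad\text{when }\|H\|\le1/P.\tag{6}$$

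Let $\bar\mu_h$ be the average of $\mu_{A,h}$ over Haar $A$. It is rotation invariant, so $\bar\mu_h/\varphi$ is the ratio of the two densities of $|u|^2$. Under $\bar\mu_h$, the variable $|u|^2$ is the sum of $|t-M(h)|^2$ and an independent $\chi^2_{d-B}/\lambda$, so its density is at most one. The formula for the $\chi^2_d$ density then gives
$$\bar\mu_h(u)/\varphi(u)\le d\exp\big((|u|^2-d)^2/d\big)\qquad\text{when }\big||u|^2-d\big|\le d/2.\tag{7}$$
For $h=0$, the mean of $|u|^2$ is $d$, and (6) gives $\operatorname{Var}|t|^2\le PB=o(d)$. The same representation therefore shows that
$$\bar\mu_0(u)/\varphi(u)=\Omega(1)\qquad\text{when }d\le|u|^2\le d+1.\tag{8}$$

The next proposition removes a message from a page. Let $\rho$ be a law of $(v,A,Y)$, where $Y$ represents the other pages. Let $\Gamma(Y|v)\ge0$ have integral at most one for each $v$. With $m_0$ and $h$ fixed in (5), define
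$$\mathcal D(\rho,c)=\mathbf E_\rho\ln\frac{\rho(v,Y\mid A)}{\theta^c_A(v)\Gamma(Y|v)}\ge0,\qquad\mathcal E(\rho)=\mathrm{KL}(\rho_A\|\mathrm{Haar}).$$

**Proposition 1.** *Put $\Phi_0=\mathcal D(\rho,w)+\beta^{-31}S/d$. Suppose that $|v|,|m_0|,|h|,|w|,\Phi_0$ and $\mathcal E(\rho)$ are at most $d$. Let a message be a function of $A$ with at most $2^{2S}$ values. Then there are an event of positive probability, fixed vectors $c,m',h'$, and a map $A\mapsto A'$ that is almost surely invertible on the event, with the following properties.*

1. *$|c-w|\le2\beta^{-7}\sqrt{\Phi_0}$.*
2. *On the event, the message is constant, and $|m'-m(c,A)|+|h'-h-Ac|\le1$.*
3. *Given the event, the law of $(v,A',Y)$ has divergence at most $(1+\beta^2)\Phi_0$ from $\mu_{A',h'}(v-m')\Gamma(Y|v)$.*

### 3.2 Proof of Theorem 2

We follow one branch of the learner. After $k$ visits we have a law $\rho$ of $v$ and the transformed pages, which we still call $A_j$. We also have centers $m^0,\dots,m^k$, tilts $h_j$, and numbers $F_0\le\dots\le F_k$. Let $k_j$ be the index of the last visit to page $j$, or $0$ if there was none. Start with $m^0=0$, $h_j=0$ and $F_0=\beta^{-100}S/d$. If visit $k+1$ is to page $j$, set
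$$F_{k+1}=F_k+\beta\bar s_j(F_k-F_{k_j})+\beta^{9/8}F_k.\tag{9}$$
The reference density, which need not be normalized, is
$$R=\varphi(v-m^k)\prod_j\frac{\mu_{A_j,h_j}(v-m^{k_j})}{\varphi(v-m^{k_j})},\qquad\mathcal N=\mathbf E_\rho\ln\frac\rho R .$$
We maintain four properties.

- **(a)** Each original page is a fixed function of the corresponding $A_j$. Almost surely, the configuration after $k$ visits is a fixed one and the learner succeeds.
- **(b)** $\mathcal N\le(k+1)(1+2\beta^2)^k\beta^{47}F_k$. In particular, $\mathcal N\le\beta^{45}F_k$.
- **(c)** $|m^k-m^l|^2\le F_k-F_l$ for $l\le k$, and $|h_j|\le2k\sqrt{\beta F_k}\le\sqrt{F_k}/\beta$.
- **(d)** Almost surely, $\big||v-m^{k_j}|^2-d\big|\le3F_k$ for every $j$.

Initially, let $\rho$ be the true law conditioned on success. The function $U_j$ is $P\sqrt B$-Lipschitz, so the true density of $A_j$ given $v$ is at most $e^2\mu_{A_j,0}(v)/\bar\mu_0(v)$. By (8), $\mathcal N=O(\ln d+n/B)\le\beta^{47}F_0$. So all four properties hold.

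Suppose now that $F:=F_k\le\beta^{100}d$. By (7) and (d), the product over any set of pages in $R$ has integral over those pages at most $e^{Z_0}$, for $\rho$-almost every $v$, where $Z_0=\beta^{90}F$.

The learner cannot halt at this point. If it did, its output would be fixed by (a), and success would have probability $e^{-\Omega(d)}$ under $\varphi(v-m^k)$. But the law of $v$ has divergence at most $\mathcal N+Z_0=o(d)$ from this Gaussian, contradicting (3).

So the learner visits a page $j$, determined by its configuration. Write $A=A_j$, $h=h_j$, $m_0=m^{k_j}$ and $w=m^k-m_0$. We restore the four properties in four steps.

*Step 1: Isolating the page.* Let $\Gamma$ be $e^{-Z_0}$ times the product over the other pages, and set it to zero where (d) fails. On the support of $\rho$,
$$R=e^{Z_0}\,W(A)\,\theta^w_A(v)\,\Gamma,\qquad W(A)=\mathbf E_{u\sim\mu_{A,h}}e^{\langle w,u\rangle-|w|^2/2}.$$
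Therefore
$$\mathcal D(\rho,w)+\mathcal E(\rho)=\mathcal N+Z_0+\mathbf E_\rho\ln W.\tag{10}$$
Averaging over the direction of $u$ and then applying (6) gives
$$\ln\int W\,dA\le\ln\mathbf E_{\bar\mu_h}\exp\frac{|w|^2(|u|^2-d)}{2d}\le\frac{F}{2d}(\operatorname{tr}\Sigma_h-\operatorname{tr}\Sigma_0)_++\frac{PF^2}{d}.$$
Along the segment from $0$ to $h$, the derivative of $\mathbf E|t|^2$ is $\operatorname{Cov}(|t|^2,\langle h,t\rangle)\le P(\sqrt B+|h|)|h|$. So the difference of traces is at most $P\sqrt{dF}/\beta$, and $\ln\int W\,dA\le P\beta^{49}F$. By (3) and (10),
$$\mathcal D(\rho,w)\le\mathcal N+\beta^{48}F.$$
All tilts of $\mu_{A,h}$ have covariance at most $PI$, so $\ln W\le PF$. Hence (10) also gives $\mathcal E(\rho)\le PF$.

*Step 2: Restricting to typical pages.* Put $g=Aw$. Consider the following conditions, for every $b=m^k-m^l$ with $l\le k$:
$$|Ab|^2\le2\beta F,\qquad|Dg|^2\le\beta\bar s_j|w|^2+\beta^2F,\qquad\Big|\langle Dg,Ab\rangle-\frac{\operatorname{tr}D}{d}\langle w,b\rangle\Big|\le\beta^2F,$$
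$$\operatorname{dist}\Big(g,\ \big\{x:\|x\|_\infty\le\sqrt{F/d}\,\ln d\big\}\Big)\le\beta^2\sqrt F.\tag{11}$$
Under Haar measure, the three quadratic expressions have means $\beta|b|^2$, $\beta\bar s_j|w|^2$ and $0$, and they are $PF$-Lipschitz. The distance has mean at most $\sqrt F/d$ and is $\sqrt F$-Lipschitz. By Fact 2, the conditions fail with Haar probability at most $e^{-\beta^5d}$. By (3), they fail with $\rho$-probability at most $\beta^{90}$. Condition on them. Afterwards $\mathcal E\le d$, and
$$\Phi_0\le\mathcal N+\beta^{47}F\le\beta^{44}F.$$

*Step 3: Removing the message.* Apply Proposition 1, taking the message to be the configuration at the end of the visit. Set $m^{k+1}=m'$ and $h_j=h'$, and replace $A$ by $A'$. Property (a) is preserved.

To check (c), take any $A$ that satisfies (11) and item 2 of the proposition. Integrate Lemma 2 along the segment from $h$ to $h+g$. The last condition in (11) bounds the contribution of $E_2$ by $P(|h|+|g|)\sqrt{F/d}+P\beta^2\sqrt F$. Thus
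$$|M(h+g)-M(h)-(I+D)g|\le P\beta^{3/4}\sqrt F.$$
The parameters in (5) are $P$-Lipschitz in $c$, and $|c-w|\le2\beta^{15}\sqrt F$. It follows that $|h'-h|\le2\sqrt{\beta F}$ and
$$m^{k+1}-m^k=(1/\lambda-1)w+A^T(Dg+e)+e',\qquad|e|\le P\beta^{3/4}\sqrt F,\quad|e'|\le\beta^{14}\sqrt F.$$
By (4) and (11), for each $b=m^k-m^l$,
$$|m^{k+1}-m^k|^2\le\beta\bar s_j|w|^2+P\beta^{5/4}F,\qquad|\langle m^{k+1}-m^k,b\rangle|\le P\beta^{5/4}F.$$
In the second estimate, the two terms involving $\operatorname{tr}D$ cancel. Since $|w|^2\le F_k-F_{k_j}$, these bounds and (9) give (c).

*Step 4: Restoring the radius.* With $u=v-m'$,
$$|u|^2-d=|v|^2-d-2\langle u,m'\rangle-|m'|^2.$$
So (d) holds whenever $|\langle u,m'\rangle|\le F_{k+1}/2$. Under the measure $\mu_{A',h'}(v-m')\Gamma$, this inequality fails on a set of mass at most $2e^{-F_{k+1}/P}$. By (3), it fails with probability at most $\beta^{40}$ under our law. Condition on it. The new reference density equals $e^{Z_0}\mu_{A',h'}(v-m')\Gamma$ on the support. By (3), the new value of $\mathcal N$ is at most $(1+2\beta^2)\Phi_0$, which gives (b).

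*Counting the reads.* We have shown that the learner keeps reading until $F_k>\beta^{100}d$. At the first such $k$,
$$\Lambda:=\ln(F_k/F_0)\ge\ln(d^2/S)-200\ln(1/\beta)=(1-o(1))\ln(d^2/S).$$
By (9), a visit to page $j$ increases $\ln F$ by at most $\beta\bar s_j(1-e^{-x})+\beta^{9/8}$, where $x$ is the increase in $\ln F$ since that page was last visited. Over the $N_j$ visits to page $j$, these values of $x$ sum to at most $\Lambda$. Concavity and $N\beta^{9/8}=o(1)$ give
$$\Lambda\le\Lambda\sum_j\beta\bar s_j\,\psi(N_j/\Lambda)+o(1)\le\Lambda\sum_j\beta\chi(\bar s_j)+\tau\beta N+o(1).\tag{12}$$
The function $\chi$ is convex, nondecreasing and 1-Lipschitz. For typical labels and any order of the tape, Jensen's inequality and the law of large numbers give
$$\sum_j\beta\chi(\bar s_j)\le\frac1d\sum_i\chi(\kappa_i^2)=1-\tau C^*+o(1).$$
Since $\beta N=T/d+o(1)$, we conclude that $T\ge(C^*-o(1))\,d\Lambda$.

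In the unsorted setting, Hoeffding's inequality for the scores truncated at $P$ shows that typical labels have $\bar s_j\le\mathbf Es+o(1)$ for every page. Use (12) with the $\tau$ and $\chi$ that Fact 1 gives for the constant score $\mathbf Es$. This yields $T\ge(C_0-o(1))\,d\Lambda$. ∎

## 4 Messages and Transport

By Fact 2, undoing a message of $S$ bits moves $A$ by a matrix $\Delta$ with $\mathbf E\|\Delta\|_F^2$ of order $S/d$. This barely changes the density of $v$, unless $v$ has a large component along the few large singular directions of $\Delta$. In that case we reveal the component and tilt towards it, which lowers the divergence. Repeating this eventually makes the transport cheap.

### 4.1 Proof of Proposition 1

We use the potential
$$\Phi(\rho,c)=\mathcal D(\rho,c)+\beta^{-20}\mathcal E(\rho)/d+\beta^{-30}.$$
Suppose we condition on the value of a discrete variable $\Xi$. By the chain rule, on average $\mathcal D$ increases by at most the conditional entropy $H(\Xi\mid A)$, and $\mathcal E$ increases by at most $H(\Xi)$.

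All vectors below have norm $d^{O(1)}$. On this range, $\ln\mu_{A,h}(v-m)$ is $d^{O(1)}$-Lipschitz in $(m,h)$. We *round* to a grid whose mesh is a small enough inverse power of $d$ that the resulting errors are at most one. A rounded number then has entropy $O(\ln d)$.

Start with $c=w$. Condition on the message and on the rounded values of $m(c,A)$ and $h+Ac$. These are functions of $A$, with total entropy at most $2S+Pd$. Some outcome therefore has $\Phi\le\Phi_0$. From now on, the two rounded parameters will always be constant under the current law.

*The cost of transport.* Let $A'$ be given by Fact 2, and put $\Delta=A-A'$. Then $\|\Delta\|\le2$ and $\mathbf E\|\Delta\|_F^2=O(\beta^{20}\Phi)$. Write $\tilde h=h+Ac$ and $u=v-m(c,A)$. We have
$$\mu_{A,\tilde h}(u)\propto\exp\big(-\lambda|u|^2/2+V(Au)\big),\qquad V(t)=U(t+M(\tilde h))+\langle\tilde h-\lambda M(\tilde h),t\rangle .$$
For fixed $\tilde h$, the normalizing constant does not depend on the matrix. Also $\nabla V$ is $P$-Lipschitz. With $\sigma=\nabla V(Au)$,
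$$\ln\frac{\mu_{A,\tilde h}(u)}{\mu_{A',\tilde h}(u)}\le\langle\sigma,\Delta u\rangle+P|\Delta u|^2.\tag{13}$$

Fix $A$, and write $\mathbf E_\theta$ for expectation under $\theta_A^c$. Integration by parts gives $\mathbf E_\theta\sigma=0$ and $\mathbf E_\theta\sigma u^T=(\lambda\Sigma_{\tilde h}-I)A$. Both $A$ and $A'$ have orthonormal rows, so $\Delta A^T+A\Delta^T=\Delta\Delta^T$. Hence the term that is linear in $\Delta$ has a mean of second order:
$$\mathbf E_\theta\langle\sigma,\Delta u\rangle=\tfrac12\operatorname{tr}\big((\lambda\Sigma_{\tilde h}-I)\Delta\Delta^T\big)\le P\|\Delta\|_F^2.\tag{14}$$

By Lemma 2, the centered vector $Z=(u,\sigma)$ has convex concentration under $\theta_A^c$. Apply (3) and (6) conditionally on $A$, and then average. For any matrix $H=H(A)$ with $\|H\|\le a$, this gives
$$\mathbf E_\rho\big[Z^THZ-\mathbf E_\theta Z^THZ\big]\le Pa\,\mathcal D+\frac Pa\,\mathbf E\|H\|_F^2.\tag{15}$$

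Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains the singular values above $\beta^3$. Its rank $q$ satisfies $\mathbf Eq\le\beta^{-6}\mathbf E\|\Delta\|_F^2=O(\beta^{14}\Phi)$. Let $\Pi_L$ and $\Pi_R$ project onto its left and right singular spaces, and put
$$G=\mathbf E_\rho|\Pi_Ru|^2.$$
Since $|\mathbf E_\theta\langle\sigma,\Delta_1u\rangle|\le Pq$, (14) and (15) with $a=P\beta^3$ give
$$\mathbf E_\rho\big[\langle\sigma,\Delta_2u\rangle+P|\Delta_2u|^2\big]\le P\beta^3\Phi.$$
For the other part,
$$\langle\sigma,\Delta_1u\rangle+P|\Delta_1u|^2\le\beta^3|\Pi_L\sigma|^2+P\beta^{-3}|\Pi_Ru|^2,$$
and (15) with $a=1$ gives $\mathbf E_\rho|\Pi_L\sigma|^2\le P\Phi$. So the expectation of (13) is at most
$$P\beta^3\Phi+P\beta^{-3}G.\tag{16}$$

*Case 1: $G\le\beta^6\Phi$.* Stop, and let $m'$ and $h'$ be the rounded parameters. The matrix $A'$ is Haar, and conditioning on $A'$ is the same as conditioning on $A$. By (16), the divergence in item 3 is at most
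$$\mathcal D+P\beta^3\Phi+1\le(1+\beta^2)\Phi.$$

*Case 2: $G>\beta^6\Phi$.* Choose $4\le L\le P$ such that every $\theta_A^{c'}$ has covariance at most $LI$. Round the $q$ coordinates of $\Pi_Ru/L$ in an orthonormal basis determined by $A$. Then round the resulting vector in the standard basis, and call it $e$. Let $\Xi$ consist of $e$ and the rounded values of $m(c+e,A)$ and $h+A(c+e)$. Then
$$H(\Xi\mid A)\le P\,\mathbf Eq\le P\beta^{14}\Phi,\qquad H(\Xi)\le Pd.$$
Condition on $\Xi$, and replace $c$ by $c+e$. The covariance bound gives
$$\ln\theta_A^{c+e}(v)-\ln\theta_A^c(v)\ge\langle e,u\rangle-L|e|^2/2 .$$
The right side has expectation at least $G/(2L)-1$, and $\mathbf E|e|^2\le G/(4L)+1$. The new potential $\Phi'$ therefore satisfies
$$\mathbf E\big[\Phi'+|e|^2\big]\le\Phi-\frac G{4L}+P\beta^{14}\Phi+P\beta^{-20}\le(1-\beta^7)\Phi,$$
where we used $\Phi\ge\beta^{-30}$. Choose an outcome with $\Phi'+|e|^2\le(1-\beta^7)\Phi$, and repeat with a new transport map.

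The potential never falls below $\beta^{-30}$, so Case 1 is eventually reached. The total change in $c$ is at most $\sum_{i\ge1}(1-\beta^7)^{i/2}\sqrt{\Phi_0}\le2\beta^{-7}\sqrt{\Phi_0}$. This proves item 1, and it keeps all vectors polynomially bounded throughout. ∎

# Supplementary Material

## A Proof of Fact 1 and Corollary 1

We have $\psi'(f)=1-(1+1/f)e^{-1/f}\le1/(2f^2)$ and $\psi''(f)=-f^{-3}e^{-1/f}$. So $\psi$ is strictly concave and increases from $0$ to $1$, with $\psi'(0)=1$. The unique maximizer $f_\tau(s)$ of $s\psi(f)-\tau f$ thus has the form stated in Fact 1, and is at most $\sqrt{s/(2\tau)}$.

As $\tau$ goes from $0$ to $\infty$, the quantity $\alpha\mathbf E[s\psi(f_\tau(s))]$ decreases continuously from $\alpha/\alpha_c>1$ to $0$. Choose $\tau$ where it equals one. Every feasible $f$ satisfies
$$1\le\alpha\mathbf E[s\psi(f)]\le\alpha\mathbf E\chi(s)+\tau\alpha\mathbf Ef,$$
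with equality throughout exactly when $f=f_\tau(s)$ almost surely. This proves Fact 1.

The minimizer is constant only if $s$ is constant, which gives the first claim of Corollary 1. The limit of $C_0$ follows from $\psi'(0)=1$, and $\psi(f)\le f$ gives $C^*\ge1/\operatorname{ess\,sup}s$. For $0<a<\operatorname{ess\,sup}s$, take $f$ equal to $\psi^{-1}(1/(\alpha\mathbf E[s;s>a]))$ on $\{s>a\}$ and zero elsewhere. As $\alpha\to\infty$, its cost tends to $\Pr(s>a)/\mathbf E[s;s>a]\le1/a$. ∎

## B Proof of Lemma 1

Let $R$ be a large power of $\ln d$. By the tail assumption and Markov's inequality, with probability $1-o(1)$ every label satisfies $|y_i|\le R$ and $\mathbf E[z^2\mathbf 1_{|z|>R}\mid y_i]\le d^{-5}$. So $\nu_{y_i}(R')\le d^{-5}$ for some $R'\in[R,R+1]$.

The function $\ell=\ln(\nu_{y_i}/\varphi)$ is even, so $\ell'(0)=0$. Hence $|\ell'|,|\ell''|\le L$ on $[-R',R']$ for some $1\le L\le P$. Outside this interval, let $\ell'$ go linearly to zero over a length $1/L$, and then stay zero. The new $\ell$ is at most $\ell(R')+1$ there. The new tails therefore have mass and second moment $O(R^2d^{-5})$. Renormalizing proves the lemma, with the bound on $\ell''$ holding almost everywhere. ∎

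## C Proof of Lemma 2

We use the Gaussian decomposition of Bauerschmidt and Bodineau [3]. Put $\xi=G^{1/2}t$ and $b=G^{-1/2}h$. Choose $a=P\sqrt\beta\ge\|\lambda G^{-1}-I\|$, and write $\lambda G^{-1}=(1+2a)I-Q$. Then $aI\preceq Q\preceq3aI$.

Let $\eta=b+Q\xi+N(0,Q)$, with independent noise. The joint density of $(\xi,\eta)$ is proportional to
$$\exp\Big(-\tfrac12(\eta-b)^TQ^{-1}(\eta-b)\Big)\prod_i\exp\Big(-\tfrac{1+2a}2\xi_i^2+\ell_i(\xi_i)+\eta_i\xi_i\Big).$$
Given $\eta$, the $\xi_i$ are independent. Since $\ell_i$ is $P$-Lipschitz, $\xi_i-\eta_i/(1+2a)$ is $P$-subgaussian, uniformly in $\eta$.

The negative log-density of $\eta$ has Hessian $Q^{-1}-\operatorname{Cov}(\xi\mid\eta)\succeq I/(4a)$. By the Bakry–Émery criterion [2], every 1-Lipschitz function of $\eta$ is subgaussian with variance proxy $4a$.

*Convex concentration.* Given $\eta$, consider the independent centered pairs obtained from $(\xi_i,\ell_i'(\xi_i))$. Replace by zero each pair whose norm exceeds $\ln d$ times the subgaussian constant. The total Euclidean error $E$ satisfies $\mathbf Ee^{E^2/P}\le(1+d^{-2})^B\le2$.

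Talagrand's inequality [27] says that a convex 1-Lipschitz function of independent vectors of norm at most $P$ is $O(P)$-subgaussian about its mean. Together with the bound on $E$, this gives convex concentration for $(\xi,\ell'(\xi))$ conditionally on $\eta$.

For a convex 1-Lipschitz $\Psi$, the gradient of $\mathbf E[\Psi\mid\eta]$ is $\operatorname{Cov}(\Psi,\xi\mid\eta)$, which has norm at most $P$ by Cauchy–Schwarz. So the conditioning can be removed. Finally, $(t,\nabla U(t))=(G^{-1/2}\xi,G^{1/2}\ell'(\xi))$ is the image of this vector under a linear map of norm at most two.

*Covariance.* We have
$$\operatorname{Cov}\xi=\operatorname{diag}\big(\mathbf E\operatorname{Var}(\xi_i\mid\eta)\big)+\operatorname{Cov}\big(\mathbf E[\xi\mid\eta]\big).$$
The second term has norm at most $Pa$, because $\mathbf E[\xi\mid\eta]$ is $P$-Lipschitz. The variance $\operatorname{Var}(\xi_i\mid\eta)$ is at most $P$. It is also $P$-Lipschitz in $\eta_i$, since its derivative is a third cumulant. At $\eta_i=0$ it equals $1+\kappa_i+O(Pa)$. Using $\mathbf E|\eta_i-\mathbf E\eta_i|\le2\sqrt a$, we get
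$$\big|\mathbf E\operatorname{Var}(\xi_i\mid\eta)-1-\kappa_i\big|\le P\sqrt a+P\min(1,|\mathbf E\eta_i|).$$
The mean $\mathbf E\xi$ vanishes at $b=0$, and its derivative in $b$ is $\operatorname{Cov}\xi\preceq PI$. Hence $|\mathbf E\eta|\le P|h|$. Put the contributions bounded by $P\min(1,|\mathbf E\eta_i|)$ into $E_2$, and the rest into $E_1$. Conjugating by $G^{-1/2}$ changes the covariance by at most $P\sqrt\beta$ in operator norm, and we absorb this into $E_1$ as well. ∎
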